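\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\def\R{\mathbb R}
\def\P{\mathbb P}
\def\Q{\mathbb Q}
\def\B{\mathbb B}
\def\E{\mathbb E}
\def\W{\mathbb W}
\def\d{\mathrm d}
\def\e{\mathrm e}
\def\ep{\varepsilon}
\def\la{\lambda}
\def\na{\nabla}
\def\pp{\partial}
\def\Cov{\operatorname{Cov}}
\allowdisplaybreaks

\title{\bf Scalar and gradient SDEs with irregular coefficients as bi-Lipschitz images of Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider an autonomous scalar SDE with a bounded, uniformly elliptic, Dini continuous diffusion coefficient and a drift in $L^p+L^\infty$, $p>1$. We prove that its law is the image of Wiener measure under a bi-Lipschitz homeomorphism of $C([0,T];\R)$ with the uniform norm, although the equation may have no strong solution. The same holds in dimension $d\ge2$ for additive noise and an autonomous gradient drift in $L^p+L^\infty$, $p>d$. The Gaussian isoperimetric, log-Sobolev and $T_2$ inequalities on path space follow. Without these structural assumptions there may be no Lipschitz map at all. We give examples with a non-gradient or time-dependent drift of any prescribed non-Lipschitz modulus, and with smooth multiplicative noise in the plane.
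\end{abstract}

\section{Introduction}

Let $\Omega_T=C([0,T];\R^d)$ carry the uniform norm $\|\cdot\|$, and let $\B^x$ be the law on $\Omega_T$ of Brownian motion started at $x$. Denote by $\W_p$ the Wasserstein distance of order $p$ and by $H$ the relative entropy. A probability measure $\mu$ satisfies $T_p(C)$ when
\[
\W_p(\nu,\mu)^2\le 2C\,H(\nu|\mu)\quad\text{for all probability measures }\nu .
\]
A family of laws $(\P^x)_{x\in\R^d}$ will be called \emph{bi-Lipschitz Brownian} if for every $T>0$ there are a bijection $\Phi:\Omega_T\to\Omega_T$ and a constant $L$ such that
\begin{equation}\label{def}
L^{-1}\|\xi-\eta\|\le\|\Phi(\xi)-\Phi(\eta)\|\le L\|\xi-\eta\|,\qquad \Phi(\xi)_0=\xi_0,\qquad \P^x=\B^x\circ\Phi^{-1}
\end{equation}
for all $\xi,\eta\in\Omega_T$ and $x\in\R^d$. Such laws inherit every property of Wiener measure that is stable under Lipschitz maps, and $T_2(C)$ is one of these.

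The inequality $T_2(C)$ was proved for Gaussian measures in \cite{Ta}, on Wiener space in \cite{FU}, and for SDEs with Lipschitz or dissipative coefficients in \cite{DGW,Pal,Us}. For irregular drifts, Suo, Yuan and Zhang \cite{SYZ} use the fact that Zvonkin's transformation induces a bi-Lipschitz homeomorphism of $\Omega_T$. They obtain $T_2(C)$ for Dini drifts and $T_1(C)$ for $L^p$ drifts. Results on $T_2(C)$ for measurable drifts are given in \cite{BT,BMT}. These three papers require a weakly differentiable diffusion coefficient, and their transformation leads to another SDE. This raises the question of when a bi-Lipschitz homeomorphism can lead all the way to Brownian motion.

The It\^o map does so for additive noise and Lipschitz drift, and for sufficiently regular scalar equations \cite{Do,Su}. In general it is not continuous for the uniform norm \cite{Ly}. For a scalar H\"older diffusion coefficient it need not even exist \cite{Ba}. Lipschitz transport of Gaussian measures by other maps goes back to Caffarelli \cite{Ca}; see \cite{KM,FMS,MS}. Those results concern mainly finite-dimensional targets, under convexity or Lipschitz conditions on the log-density. Adapted transport maps between laws of SDEs are described in \cite{CL}.

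We prove \eqref{def} for two classes of autonomous equations whose drift does not grow at infinity. The first consists of uniformly elliptic scalar equations with a bounded Dini diffusion coefficient and a singular drift. The second consists of equations in $\R^d$ with additive noise and a singular gradient drift. Our map is built from coarse time scales to fine ones, like the coupling of Koml\'os, Major and Tusn\'ady \cite{KMT}, and it looks slightly into the future. The main work is to estimate bridges uniformly in their endpoints, however far apart these are. We also find an obstruction: a Lipschitz image of Wiener measure cannot have too many well separated, nearly critical paths. This shows that some of the laws for which \cite{SYZ} proves $T_2(C)$ are not Lipschitz images of Wiener measure.

Section 2 reduces \eqref{def} to a finite-dimensional problem. Section 3 states the three theorems, which are proved in Sections 4, 5 and 6.

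\section{A general result}

Let $(\P^x)_{x\in\R^d}$ be a time-homogeneous Markov family with continuous paths, and let $X$ be the coordinate process. Lipschitz constants on $(\R^d)^k$ refer to the maximum of the $k$ Euclidean norms.

\begin{lem}\label{gen}
Let $\epsilon$ be a nondecreasing function on $(0,h_0]$ with $\int_0^{h_0}\epsilon(h)h^{-1}\d h<\infty$. Suppose that for each $h\le h_0$ there are $\epsilon(h)$-Lipschitz maps $Q_h:(\R^d)^2\to\R^d$ and $R_h:(\R^d)^3\to\R^d$, with $|R_h(0,0,0)|\le\epsilon(h)$, such that under every $\P^x$:
\begin{enumerate}
\item[(a)] $X_h+Q_h(X_0,X_h)$ has law $N(x,hI)$;
\item[(b)] $X_h+R_h(X_0,X_h,X_{2h})-\frac12(X_0+X_{2h})$ has law $N(0,\frac h2I)$ and is independent of $X_{2h}$.
\end{enumerate}
Then $(\P^x)$ is bi-Lipschitz Brownian, with $L$ depending only on $T$, $h_0$ and $\epsilon$.
\end{lem}

\begin{proof}
Choose an integer $N$ so large that $\tau=T/N\le h_0$ and $\sum_{n\ge0}\epsilon(2^{-n}\tau)\le\frac12$. For a dyadic subinterval $J=[s,s+2h]$ of $[0,\tau]$, let $\Lambda_J$ be the tent function of height one supported on $J$. For $\xi\in\Omega_\tau$ put
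\[
\Psi(\xi)_t=\xi_t+\frac t\tau Q_\tau(\xi_0,\xi_\tau)+\sum_{J=[s,s+2h]}\Lambda_J(t)\,R_h(\xi_s,\xi_{s+h},\xi_{s+2h}).
\]
Tents of the same generation do not overlap. Hence the series converges uniformly and $\Psi-\mathrm{id}$ is $\frac12$-Lipschitz. By the contraction principle, $\Psi$ is a bijection of $\Omega_\tau$, and $\Psi$ and $\Psi^{-1}$ are $2$-Lipschitz. Both preserve the initial point.

The Schauder coefficients $c_J(\xi)=\xi_{s+h}-\frac12(\xi_s+\xi_{s+2h})$ vanish on affine functions and satisfy $c_J(\Lambda_{J'})=1_{\{J=J'\}}$. Thus
\[
\Psi(X)_\tau=X_\tau+Q_\tau(X_0,X_\tau),\qquad c_J(\Psi(X))=c_J(X)+R_h(X_s,X_{s+h},X_{s+2h}).
\]
By (b) and the Markov property, given the path up to time $s$, the pair $(X_{s+2h},c_J(\Psi(X)))$ has law $\P^{X_s}(X_{2h}\in\cdot)\otimes N(0,\frac h2I)$. So the coefficients $c_J(\Psi(X))$ with $|J|=2^{-n}\tau$ are i.i.d.\ $N(0,\frac{|J|}4I)$ and independent of $\mathscr G_n=\sigma(X_{k2^{-n}\tau}:0\le k\le2^n)$. The endpoint $\Psi(X)_\tau$ and the coefficients of earlier generations are $\mathscr G_n$-measurable. By (a) and L\'evy's construction, $\Psi(X)$ has law $\B^x$.

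For $\xi\in\Omega_T$, set $\Phi(\xi)_0=\xi_0$ and, successively for $k=0,\dots,N-1$,
\[
\Phi(\xi)_{k\tau+t}=\Psi^{-1}\big(\Phi(\xi)_{k\tau}+\xi_{k\tau+\cdot}-\xi_{k\tau}\big)_t,\qquad t\in[0,\tau].
\]
This map is Lipschitz. So is its inverse, which concatenates the increments of the paths $\Psi(X_{k\tau+\cdot})$. The Markov property gives $\P^x=\B^x\circ\Phi^{-1}$.
\end{proof}

We fix some notation. The Brownian transition density is $g_t(x,y)$, and $W$ is a standard Brownian motion. For a function $f$ on $\R^d$ let
\[
\omega_f(r)=\sup_{|x-y|\le r}|f(x)-f(y)|,\qquad [f]_p=\sup_x\|f\|_{L^p(B(x,1))}.
\]
We call $f$ Dini continuous if $\int_0^1\omega_f(r)r^{-1}\d r<\infty$. Note that $[f]_p<\infty$ for $f\in L^p+L^\infty$. For a function $F$ on path space, $|\na F|(\xi)=\limsup_{\eta\to\xi}|F(\eta)-F(\xi)|/\|\eta-\xi\|$. The constants $c,C>0$ may change from line to line.

\section{Bi-Lipschitz maps for SDEs with singular coefficients}

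\subsection{Scalar SDEs with Dini continuous diffusion coefficient}

Consider on $\R$ the equation
\begin{equation}\label{sde1}
\d X_t=b(X_t)\d t+\sigma(X_t)\d W_t
\end{equation}
under the following assumptions.
\begin{enumerate}
\item[(A1)] $\sigma$ is Dini continuous and $0<\inf\sigma\le\sup\sigma<\infty$.
\item[(A2)] $[b]_p<\infty$ for some $p>1$.
\end{enumerate}
It has a weak solution, unique in law \cite[Section 5.5]{KS}, and we shall see that it does not explode. For a continuous $V:\R\to\R$ we also consider the diffusion with scale density $\e^{-2V}$ and speed density $2\e^{2V}$. Its generator is
\begin{equation}\label{LV}
\mathscr L_Vf=\tfrac12\e^{-2V}(\e^{2V}f')',
\end{equation}
so that its drift is the distribution $V'$.

\begin{thm}\label{T1}
(1) If $V$ is Dini continuous, the laws of the diffusion \eqref{LV} are bi-Lipschitz Brownian.

(2) Under (A1) and (A2), the laws of the solutions to \eqref{sde1} are bi-Lipschitz Brownian.
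\end{thm}

\begin{rem}
Barlow \cite{Ba} constructed equations \eqref{sde1} with $b=0$ and a bounded, uniformly elliptic, H\"older continuous $\sigma$ that have no strong solution. Theorem \ref{T1} applies to them. There is no conflict, because $\Phi(x+W)$ solves the equation with a driving noise different from $W$. By the proof of Lemma \ref{gen}, for any $\tau>0$ one can choose $\Phi$ so that $\Phi(\xi)_t$ depends only on $\xi$ up to time $t+\tau$.
\end{rem}

\subsection{SDEs with singular gradient drift}

Let $d\ge2$ and consider
\begin{equation}\label{sde2}
\d X_t=\na V(X_t)\d t+\d W_t
\end{equation}
under the assumption
\begin{enumerate}
\item[(H)] $V\in W^{1,p}_{\rm loc}(\R^d)$ and $[\na V]_p<\infty$ for some $p\in(d,\infty)$.
\end{enumerate}
This equation is well posed \cite{XXZZ}, and its law is given by Girsanov's formula.

\begin{thm}\label{T2}
Under (H), the laws of the solutions to \eqref{sde2} are bi-Lipschitz Brownian, with $L$ depending only on $T,d,p$ and $[\na V]_p$.
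\end{thm}

Every Lipschitz $V$ satisfies (H), and no convexity is needed. For instance, a linear combination of the order statistics of $x_1,\dots,x_d$ gives Brownian particles with rank-dependent drifts.

\begin{cor}\label{cor}
In the setting of Theorem \ref{T1} or \ref{T2}, fix $T$, let $L$ be as in \eqref{def}, and put $\P^\mu=\int\P^x\mu(\d x)$.
\begin{enumerate}
\item[(1)] Let $\mathcal N$ be the standard normal distribution function. For every $x$, every $r>0$ and every Borel set $A\subset\Omega_T$ with $r$-neighbourhood $A^r$,
\[
\P^x(A^r)\ge\mathcal N\Big(\mathcal N^{-1}(\P^x(A))+\frac r{L\sqrt T}\Big).
\]
\item[(2)] Every $\P^x$ satisfies $T_2(L^2T)$, and $\operatorname{Ent}_{\P^x}(F^2)\le2L^2T\int|\na F|^2\d\P^x$ for bounded Lipschitz $F$.
\item[(3)] $\P^\mu$ satisfies $T_2(C)$ for some $C$ if and only if $\mu$ does.
\item[(4)] $\W_q(\P^\mu,\P^\nu)\le L\,\W_q(\mu,\nu)$ for all $q\in[1,\infty]$.
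\end{enumerate}
\end{cor}

\begin{proof}
The uniform norm is at most $\sqrt T$ times the Cameron--Martin norm. So (1) and (2) hold for $\B^x$ with $L=1$ by \cite{Bo,FU,Gr}, and they pass to Lipschitz images. The measure $\P^\mu$ is the image of $\mu\otimes\B^0$ under $(x,\xi)\mapsto\Phi(x+\xi)$, and $\mu$ is the image of $\P^\mu$ under $\xi\mapsto\xi_0$. Tensorization of $T_2$ gives (3). Using the same $\xi$ for both initial points gives (4).
\end{proof}

\subsection{SDEs which are not Lipschitz images of Brownian motion}

Take $T=1$ and $X_0=0$. A law on $\Omega_1$ is a \emph{Lipschitz image of Wiener measure} if, for some $m\ge1$, it is the image of the $m$-dimensional Wiener measure under a map that is Lipschitz for the uniform norms. It makes no difference to ask this only on a set of full measure, since such a set is dense among the paths starting at $0$.

\begin{thm}\label{T3}
Let $\phi:[0,\infty)\to[0,\infty)$ be concave and nondecreasing, with $\phi(0)=0$ and $\phi(r)/r\to\infty$ as $r\downarrow0$. Each of the following classes contains an SDE whose law is not a Lipschitz image of Wiener measure.
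\begin{enumerate}
\item[(1)] Any $d\ge2$, $\sigma=I$, and $b$ autonomous, bounded, smooth and divergence free, with $\omega_b\le\phi$.
\item[(2)] $d=1$, $\sigma=1$, and $b(t,x)$ bounded and smooth, with $\omega_{b(t,\cdot)}\le\phi$ for all $t$.
\item[(3)] Any $d\ge2$, $b=0$, and $\sigma\in C_b^\infty$ autonomous and uniformly elliptic, with a generator that is symmetric for Lebesgue measure.
\end{enumerate}
\end{thm}

\begin{rem}
So autonomy cannot be dropped from Theorem \ref{T1}, and neither the gradient structure nor the additive noise can be dropped from Theorem \ref{T2}. For general drifts, the Lipschitz modulus is the only one that guarantees \eqref{def}. With $\phi(r)=\sqrt r$, all three examples satisfy $T_2(C)$ by \cite{SYZ}. We do not treat drifts that grow at infinity, and we do not claim that the Dini condition in Theorem \ref{T1} is necessary. Theorem \ref{T3} does not exclude maps that are Lipschitz only along Cameron--Martin directions.
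\end{rem}

\section{Proof of Theorem \ref{T1}}

By scaling, short times correspond to unit time and a nearly constant potential. In Subsections 4.1 and 4.2 we therefore assume that $V$ is continuous and
\begin{equation}\label{small}
|V(x)-V(y)|\le\ep(1+|x-y|),
\end{equation}
where $\ep$ is below a small absolute constant. All $O(\cdot)$ bounds have absolute constants. Put $w=\e^{2V}$. By \eqref{small} and Feller's test, $\pm\infty$ are natural boundaries. The transition density is $k_t(x,y)w(y)$, where $k_t$ is positive, symmetric and jointly continuous \cite[Chapter 4]{IM}.

\subsection{Uniform estimates of the transition density}

Let $\mathcal S=\{\la\in\mathbb C:\operatorname{Re}\la>1,\ |\operatorname{Im}\la|<3\operatorname{Re}\la\}$.

\begin{lem}\label{ric}
There are $m^\pm_\la\in C_b(\R;\mathbb C)$, holomorphic in $\la\in\mathcal S$ and real for real $\la$, such that $m_\la^\pm=\la(1+O(\ep))$ and the functions $u_\la^\pm(x)=\exp(\pm\int_0^xm_\la^\pm)$ solve $\mathscr L_Vu=\frac12\la^2u$.
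\end{lem}

\begin{proof}
Consider in $C_b(\R;\mathbb C)$ the equation
\[
n(x)=\int_0^\infty2\la\e^{-2\la r}\Big[\frac{w(x-r)}{w(x)}\Big(1-\frac{n(x-r)^2}2\Big)-1\Big]\d r .
\]
We have $|\la|\le4\operatorname{Re}\la$ and $|w(x-r)/w(x)-1|\le2\ep(1+r)\e^{2\ep(1+r)}$. So on the ball $\|n\|_\infty\le\delta$ the right side is bounded by $C(\ep+\delta^2)$ and is $C\delta$-Lipschitz in $n$. Take $\delta=2C\ep$. The Picard iterates from $0$ converge, uniformly in $\la$, to a solution $n=O(\ep)$, which is holomorphic in $\la$ and real for real $\la$. Differentiating the equation for $w(1+n)$ gives $(w(1+n))'=-\la w(2n+n^2)$. Thus $m^+_\la=\la(1+n)$ solves $(wm)'=w(\la^2-m^2)$, which is the equation required of $u^+_\la$. The reflection $x\mapsto-x$ gives $m^-_\la$.
\end{proof}

Put $a_\la=\frac12(m_\la^++m_\la^-)$. Each point $\la$ of $\mathcal S_0=\{2+\zeta:|\arg\zeta|\le\pi/3\}$ is the centre of a disc of radius $c|\la|$ in $\mathcal S$. By Cauchy's estimates, each of $m=m^+,m^-,a$ satisfies
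\begin{equation}\label{cau}
m_\la=\la(1+O(\ep)),\qquad\pp_\la m_\la=1+O(\ep),\qquad\pp_\la^2m_\la=O(\ep/|\la|)\qquad\text{on }\mathcal S_0 .
\end{equation}
Fix a smooth $\chi$ equal to $0$ on $[0,2]$ and to $1$ on $[3,\infty)$. Define $A(z,\la)=\la+\chi(\la)(a_\la(z)-\la)$ for $\la\ge0$, and extend it as an odd function of $\la\in\R$. Then $\pp_\la A=1+O(\ep)$ and $\pp_\la^2A=O(\ep/(1+|\la|))$. The role of $(y-x)^2/2$ will be played by the symmetric function
\[
S(x,y)=\max_{\la\in\R}\Big(\int_x^yA(z,\la)\d z-\frac{\la^2}2\Big).
\]
Any critical point in $\la$ equals $(y-x)(1+O(\ep))$, and the second derivative there is $-1+O(\ep)$. Hence there is exactly one critical point $\la(x,y)$. By the implicit function theorem it is $C^1$, and
\begin{equation}\label{env}
\begin{aligned}
&\pp_y\la=1+O(\ep),&&\pp_yS=A(y,\la(x,y)),\\
&\pp_x\la=-1+O(\ep),\qquad&&\pp_xS=-A(x,\la(x,y)).
\end{aligned}
\end{equation}

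\begin{lem}\label{ker}
The kernel $k=k_1$ belongs to $C^1(\R^2)$, and
\begin{align}
\sqrt{w(x)w(y)}\,k(x,y)&=(2\pi)^{-1/2}\e^{-S(x,y)+O(\ep)},&&x,y\in\R,\label{k1}\\
\pp_y\pp_x\log k(x,y)&=1+O(\ep),&&x\ne y.\label{k2}
\end{align}
\end{lem}

\begin{proof}
Let $x\le y$. For real $\la>1$, the Green function $G_\la=\int_0^\infty\e^{-\la^2t/2}k_t\,\d t$ is $2u^+_\la(x)u_\la^-(y)$ divided by the constant Wronskian $2wa_\la u_\la^+u_\la^-$; see \cite[Chapter 4]{IM}. That is,
\[
\sqrt{w(x)w(y)}\,G_\la(x,y)=a_\la(x)^{-1/2}a_\la(y)^{-1/2}\exp\Big(-\int_x^ya_\la\Big).
\]
This extends holomorphically to $\mathcal S$, where $\la G_\la(x,y)$ is bounded. For $r\ge2$ let $\Gamma_r=r+\e^{\pm i\pi/3}[0,\infty)$, oriented upwards. Then
\[
k_t(x,y)=\frac1{2\pi i}\int_{\Gamma_r}\e^{\la^2t/2}G_\la(x,y)\,\la\,\d\la .
\]
Indeed, by Fubini's and Cauchy's theorems, the Laplace transform of the right side at a large real point $\mu^2/2$ is $\frac1{2\pi i}\int_{\Gamma_r}\frac{2\la G_\la}{\mu^2-\la^2}\d\la=G_\mu$.

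Put $E(\la)=\frac12\la^2-\int_x^ya_\la$ and
\[
I[f]=\frac1{2\pi i}\int_{\Gamma_r}f(\la)\,\frac{\la\,\e^{E(\la)}}{a_\la(x)^{1/2}a_\la(y)^{1/2}}\,\d\la .
\]
Write $m^+=m^+_\la(x)$ and $m^-=m_\la^-(y)$. After multiplication by $\sqrt{w(x)w(y)}$, the quantities $k$, $\pp_xk$, $\pp_yk$, $\pp_y\pp_xk$ become $I[1]$, $I[m^+]$, $-I[m^-]$, $-I[m^+m^-]$. For $x=y$ we have $I[m^++m^-]=\frac1{\pi i}\int_{\Gamma_r}\la\e^{\la^2/2}\d\la=0$. By symmetry of $k$, the first derivatives therefore match across the diagonal, and $k\in C^1$. Moreover
\begin{equation}\label{cov}
\pp_y\pp_x\log k=-\frac{I[m^+m^-]}{I[1]}+\frac{I[m^+]I[m^-]}{I[1]^2}.
\end{equation}

If $y-x\le5$, take $r=2$. By \eqref{cau} the four integrals differ by $O(\ep)$ from their values for $V=0$. For $V=0$ we have $I[1]=g_1(x,y)\ge c$, and \eqref{cov} equals $1$. Since $S=\frac12(y-x)^2+O(\ep)$ in this range, both claims follow.

If $y-x>5$, take $r=\la(x,y)\ge4$, so that $E(r)=-S(x,y)$ and $E'(r)=0$. On $\Gamma_r$ we have $|\la|\ge r\ge(y-x)/2$, hence $E''=1+O(\ep)$ by \eqref{cau}. With $\zeta=\la-r$ this gives
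\[
E(\la)=-S+\tfrac12\zeta^2(1+O(\ep)),\qquad m^\pm_\la-m^\pm_r=\zeta(1+O(\ep)),\qquad\operatorname{Re}\zeta^2=-\tfrac12|\zeta|^2 .
\]
The right side of \eqref{cov} is unchanged when the constants $m_r^\pm$ are subtracted from $m^\pm$. For $j=0,1,2$, the integral $\frac1{2\pi i}\int\zeta^j\e^{\zeta^2/2}\d\zeta$ equals $(2\pi)^{-1/2}$ times $1,0,-1$. So after the subtraction, $I[1]$, $I[m^\pm]$ and $I[m^+m^-]$ equal $(2\pi)^{-1/2}\e^{-S}$ times $1+O(\ep)$, $O(\ep)$ and $-1+O(\ep)$. This proves \eqref{k1} and \eqref{k2}.
\end{proof}

\subsection{Quantile maps}

\begin{lem}\label{qua}
Let $s^2\in\{\frac12,1\}$ and $z_*\in\R$. Let $Z$ have a continuous density $\rho$ proportional to $\e^{-\Sigma+O(\ep)}$, where
\[
\Sigma'(z)=s^{-2}(z-z_*)+O(\ep)(1+|z-z_*|).
\]
Let $\mathcal T$ be the increasing map for which $\mathcal T(Z)$ has law $N(0,s^2)$. Then, for all $z$,
\[
\mathcal T(z_*)=O(\ep),\qquad\mathcal T'(z)=1+O(\ep),\qquad\Cov(Z,1_{\{Z>z\}})=(s^2+O(\ep))\rho(z).
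\]
\end{lem}

\begin{proof}
We may assume $s=1$, $z_*=0$ and, by reflection, $z\ge0$. For $j=0,1$ let $M_j(z)=\int_0^\infty u^j\e^{-zu-u^2/2}\d u$. Then $zM_0+M_1=1$, and $M_j(z)\asymp(1+|z|)^{-j-1}$ on $[-1,\infty)$. For $u\ge0$,
\[
\rho(z+u)/\rho(z)=\exp\big(-zu-\tfrac12u^2+O(\ep)(1+zu+u^2)\big),
\]
and therefore
\begin{equation}\label{mom}
\int_0^\infty u^j\rho(z+u)\d u=(1+O(\ep))M_j(z)\rho(z).
\end{equation}
Using this and its reflection at $z=0$, we get $\rho(0)=(2\pi)^{-1/2}+O(\ep)$ and $\E Z=O(\ep)$. The covariance equals $\int_0^\infty(z+u-\E Z)\rho(z+u)\d u$, so the last claim follows from \eqref{mom}.

Let $\varphi$ be the standard normal density. Its tail is $\varphi M_0$, with logarithmic derivative $-1/M_0$. By \eqref{mom},
\[
(\varphi M_0)(\mathcal T(z))=(1+O(\ep))M_0(z)\rho(z)=(\varphi M_0)(z)\,\e^{O(\ep)(1+z^2)}.
\]
Since $1/M_0\ge c(1+z)$ within distance $(1+z)/2$ of $z$, it follows that $\mathcal T(z)=z+O(\ep)(1+z)$. As $(\log M_0)'=-M_1/M_0$, we obtain $M_0(\mathcal T(z))=(1+O(\ep))M_0(z)$. The first equality above now gives $\mathcal T'(z)=\rho(z)/\varphi(\mathcal T(z))=1+O(\ep)$.
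\end{proof}

\begin{lem}\label{unit1}
There are $C\ep$-Lipschitz maps $Q_1,R_1$ with $|R_1(0,0,0)|\le C\ep$ that satisfy (a) and (b) of Lemma \ref{gen} for $h=1$.
\end{lem}

\begin{proof}
Given $X_0=x$ and $X_2=y$, the variable $Z=X_1$ has density $\rho(z)\propto k(x,z)k(z,y)w(z)$. By \eqref{k1}, $\rho\propto\e^{-\Sigma+O(\ep)}$ with $\Sigma(z)=S(x,z)+S(z,y)$. By \eqref{env},
\[
\Sigma'(z)=A(z,\la(x,z))-A(z,\la(z,y))=(1+O(\ep))\big(\la(x,z)-\la(z,y)\big).
\]
The last bracket has derivative $2+O(\ep)$ in $z$. Let $z_*$ be its zero. Then Lemma \ref{qua} applies with $s^2=\frac12$ and gives a map $\mathcal T(z;x,y)$ with $\pp_z\mathcal T=1+O(\ep)$.

Let $F(z;x,y)$ be the distribution function of $\rho$, and let $\theta(z)=\pp_x\log k(x,z)$. By Lemma \ref{ker}, $\theta$ is Lipschitz with $\theta'=1+O(\ep)$. Since $\rho$ has Gaussian tails, locally uniformly in $(x,y)$, we may differentiate under the integral:
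\[
-\pp_xF=\Cov(\theta(Z),1_{\{Z>z\}})=(1+O(\ep))\Cov(Z,1_{\{Z>z\}})=(\tfrac12+O(\ep))\rho(z).
\]
The middle step holds because $\theta(z)-(1-C\ep)z$ and $(1+C\ep)z-\theta(z)$ are increasing, and increasing functions of $Z$ are nonnegatively correlated. As $\mathcal T$ is a fixed function of $F$, we get $\pp_x\mathcal T=\pp_z\mathcal T\cdot\pp_xF/\rho=-\frac12+O(\ep)$. The same holds for $\pp_y\mathcal T$. Hence
\[
R_1(x,z,y)=\mathcal T(z;x,y)+\tfrac12(x+y)-z
\]
is $C\ep$-Lipschitz and satisfies (b). For $x=y=0$ we have $z_*=0$, so $R_1(0,0,0)=O(\ep)$.

For (a), let $\bar V(y)=\int_y^{y+1}V$. Both $V-\bar V$ and $\bar V'$ are $O(\ep)$. So the density $k(x,y)w(y)$ of $X_1$ satisfies the hypothesis of Lemma \ref{qua} with $\Sigma=S(x,\cdot)-\bar V$, $s=1$ and $z_*=x$. The same computation gives a map with $\pp_y\mathcal T=1+O(\ep)$ and $\pp_x\mathcal T=-1+O(\ep)$. Take $Q_1(x,y)=\mathcal T(y;x)+x-y$.
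\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T1}]
(1) The process $h^{-1/2}X_{ht}$ has the generator \eqref{LV} with potential $V(\sqrt h\,\cdot)$. By subadditivity of $\omega_V$, this potential satisfies \eqref{small} with $\ep=\omega_V(\sqrt h)$. For small $h$, take its maps from Lemma \ref{unit1} and put $Q_h=\sqrt h\,Q_1(\cdot/\sqrt h)$ and $R_h=\sqrt h\,R_1(\cdot/\sqrt h)$. Lemma \ref{gen} applies with $\epsilon(h)=C\omega_V(\sqrt h)$.

(2) The map $\Xi(x)=\int_0^x\sigma^{-1}$ is a bi-Lipschitz $C^1$ diffeomorphism of $\R$. The solution $X$ has scale density $\mathfrak s(x)=\exp(-2\int_0^xb\sigma^{-2})$ and speed density $2/(\sigma^2\mathfrak s)$. So $\Xi(X)$ has scale density $\sigma\mathfrak s$ and speed density $2/(\sigma\mathfrak s)$, both composed with $\Xi^{-1}$. It is thus the diffusion \eqref{LV} with
\[
V(\Xi(x))=\int_0^x\frac b{\sigma^2}-\frac12\log\sigma(x).
\]
For $r\le1$ we have $\omega_V(r)\le C(r^{1-1/p}+\omega_\sigma(r))$. So $V$ is Dini continuous and there is no explosion. If $\Phi_V$ is the map from (1), then $\Phi(\xi)=\Xi^{-1}\circ\Phi_V(\xi-\xi_0+\Xi(\xi_0))$ satisfies \eqref{def}.
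\end{proof}

\section{Proof of Theorem \ref{T2}}

In this section constants depend only on $d$ and $p$. Fix $q<\infty$ and $\alpha>0$ with $\alpha+d/p+2/q<1$. Write $H^{s,p}$ for the Bessel potential spaces. Let $u$ be smooth on $[t_0,1]\times\R^d$, $t_0\ge0$, with compact support and $u(t_0,\cdot)=0$, and put $f=(\pp_t-\frac12\Delta)u$. Then
\begin{align}
\|u\|_{L^q_tH^{1,p}}+\sup_t\|u(t,\cdot)\|_{C^\alpha}&\le C\|f\|_{L^q_tH^{-1,p}},\label{mr1}\\
\|\na u\|_\infty&\le C\|f\|_{L^q_tL^p}.\label{mr2}
\end{align}
The bound in $L^q_tH^{1,p}$ is maximal regularity for the heat equation \cite{Kr}. The other two follow from Duhamel's formula and H\"older's inequality.

\subsection{Uniform estimates of the transition density}

Assume for now that $b=\na V\in C_b^\infty$ and that $[b]_p\le\ep$ with $\ep>0$ small. By the formulas of Girsanov and It\^o, the transition density is $\e^{V(y)-V(x)}k_t(x,y)$, where $k_t$ now denotes the smooth symmetric kernel of $\frac12\Delta-U$, with $U=\frac12(\operatorname{div}b+|b|^2)$. Put $\psi_t=\log(k_t/g_t)$ and $\psi=\psi_1$.

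\begin{lem}\label{ker2}
For all $x,z,z'\in\R^d$,
\[
|\psi(x,z)-\psi(x,z')|\le C\ep|z-z'|^\alpha,\qquad|\na_x\psi(x,z)-\na_x\psi(x,z')|\le C\ep(1+|z-z'|).
\]
\end{lem}

\begin{proof}
The inequalities of H\"older and Sobolev on unit cubes give $\|bf\|_r\le C\ep\|f\|_{H^{1,r}}$ for $1<r\le p$. Since $p>2$ and $2\int Uff_1=-\int b\cdot\na(ff_1)+\int(bf)\cdot(bf_1)$, duality yields
\begin{equation}\label{mult}
\|Uf\|_{H^{-1,r}}\le C\ep\|f\|_{H^{1,r}},\qquad r\in\{2,p\}.
\end{equation}
We follow the bridge in a moving frame. For $z,v\in\R^d$ put $\tilde U(t,x)=U(z+vt+x)$, and define $\tilde b$ likewise. The bounds on $b$ and $U$ are translation invariant, so everything below is uniform in $z$ and $v$.

\emph{Step 1: $|\psi_t|\le C\ep$ for $\frac14\le t\le1$.} This is an estimate of the type of Davie's \cite{Da}. For $|\theta|=c/\ep\ge1$ consider
\[
\pp_tu=\tfrac12\Delta u-\theta\tilde Uu=\tfrac12\operatorname{div}(\na u-\theta\tilde bu)+\tfrac12\theta\tilde b\cdot\na u-\tfrac12\theta|\tilde b|^2u .
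\]
If $c$ is small, \eqref{mult} gives $\frac{\d}{\d t}\|u\|_2^2\le C\|u\|_2^2$. On unit balls and uniformly in time, the first-order coefficients are bounded in $L^p$ and the zero-order coefficient in $L^{p/2}$, with $p>d$. The local boundedness theorem of Aronson and Serrin \cite{AS} therefore gives
\[
|u(t,x)|\le C\|u\|_{L^2([t-1/8,t]\times B(x,1))}.
\]
So the evolution from time $t/2$ to time $t$ is bounded from $L^2$ to $L^\infty$. The adjoint equation has the same form, so the evolution from $0$ to $t/2$ is bounded from $L^1$ to $L^2$. Hence the fundamental solution between times $0$ and $t$ is at most $C$.

By the Feynman--Kac formula, this says that $\E\e^{-\theta Y}\le C$, where $Y$ is the time integral of $U$ along the Brownian bridge from $z$ to $z+vt$ in time $t$. Jensen's inequality gives $\E\e^{\pm Y}\le\e^{C\ep}$. As $\e^{\psi_t(z+vt,z)}=\E\e^{-Y}\ge1/\E\e^Y$ and $z,v$ are arbitrary, the claim follows.

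\emph{Step 2: the H\"older bound.} Fix $x_0,z$ and take $v=x_0-z$. For $|y|\le1$ put
\[
l^y(t,x)=\psi_t(z+vt+x,z+y),\qquad g^y(t,x)=g_t(x,y).
\]
The function $g^y\e^{l^y}=k_t(z+vt+x,z+y)\,\e^{v\cdot(x-y)+|v|^2t/2}$ solves $\pp_tu=\frac12\Delta u-\tilde Uu$. By Step 1, $D=g^y(\e^{l^y}-1)$ satisfies $|D|\le C\ep$ for $\frac14\le t\le1$. Let $\chi$ be a smooth cutoff that equals $1$ on $\mathcal Z=[\frac12,1]\times B(0,2)$ and vanishes for $t\le\frac14$ and for $|x|\ge3$. Then
\[
(\pp_t-\tfrac12\Delta)(\chi D)=-\tilde U\chi D-\tilde U\chi g^y+D(\pp_t\chi+\tfrac12\Delta\chi)-\operatorname{div}(D\na\chi).
\]
Apply \eqref{mr1} and \eqref{mult}, and absorb the term $\tilde U\chi D$. This bounds $\chi D$ by $C\ep$ in both norms on the left of \eqref{mr1}. Since $g^y$ is smooth and bounded below on $\mathcal Z$,
\begin{equation}\label{ly}
\|\na l^y\|_{L^q_tL^p(\mathcal Z)}+\sup_{1/2\le t\le1}\|l^y(t,\cdot)\|_{C^\alpha(B(0,2))}\le C\ep .
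\end{equation}
At $t=1$ and $y=0$, together with Step 1 and the symmetry of $\psi$, this proves the first assertion.

\emph{Step 3: the mixed bound.} We have
\[
(\pp_t-\tfrac12\Delta)l^y=\na\log g^y\cdot\na l^y+\tfrac12|\na l^y|^2-\tilde U .
\]
The singular term $\tilde U$ cancels in the equation for $l=l^y-l^0$. Let $\chi_1$ be a smooth cutoff that is supported in $\mathcal Z$, vanishes near $t=\frac12$, and equals $1$ near $(1,0)$. By \eqref{ly},
\[
(\pp_t-\tfrac12\Delta)(\chi_1l)=\tfrac12(\na l^y+\na l^0)\cdot\na(\chi_1l)+f,\qquad\|f\|_{L^q_tL^p}\le C\ep .
\]
So \eqref{mr2} gives $\|\na(\chi_1l)\|_\infty\le C\ep\|\na(\chi_1l)\|_\infty+C\ep$. Therefore
\[
|\na_x\psi(x_0,z+y)-\na_x\psi(x_0,z)|=|\na l(1,0)|\le C\ep .
\]
Joining $z$ to $z'$ by steps of length at most one completes the proof.
\end{proof}

\subsection{Heat flow maps with a parameter}

Quantile maps are now replaced by the heat flow map of Kim and Milman \cite{KM}. The estimates are close to those of \cite{FMS}, but we also need Lipschitz dependence on a parameter.

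\begin{lem}\label{flow}
Let $\ep\le1$ and $s^2\in\{\frac12,1\}$. Let $\Theta(a,z)$ and $\na_a\Theta(a,z)$ be continuous on $\R^{k}\times\R^d$, $k\le2d$, with
\begin{align*}
|\Theta(a,z)-\Theta(a,z')|&\le\ep(|z-z'|^\alpha+|z-z'|),\\
|\na_a\Theta(a,z)-\na_a\Theta(a,z')|&\le\ep(1+|z-z'|).
\end{align*}
Then there is a map $R(a,m,z)$, bounded by $C\ep$ and jointly $C\ep$-Lipschitz, such that $z\mapsto z+R(a,m,z)$ sends the probability measure proportional to $\e^{\Theta(a,\cdot)}N(m,s^2I)$ to $N(m,s^2I)$.
\end{lem}

\begin{proof}
By scaling, take $s=1$. Let $Z$ be a standard normal vector, and put $\mathcal H_r(a,\zeta)=\log\E\e^{\Theta(a,\zeta+rZ)}$ for $0<r\le1$. A tilde will refer to the probability with density proportional to $\e^{\Theta(a,\zeta+rZ)}$. This density differs from $1$ by at most $C\ep r^\alpha\e^{3|Z|}$. Differentiating the Gaussian kernel, we get
\begin{gather*}
\na_\zeta\mathcal H_r=r^{-1}\tilde\E Z=O(\ep r^{\alpha-1}),\qquad\na^2_\zeta\mathcal H_r=r^{-2}\big(\widetilde{\Cov}(Z)-I\big)=O(\ep r^{\alpha-2}),\\
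\na_a\na_\zeta\mathcal H_r=r^{-1}\widetilde{\Cov}\big(\na_a\Theta(a,\zeta+rZ)-\na_a\Theta(a,\zeta),\,Z\big)=O(\ep r^{-1}).
\end{gather*}
Run the Ornstein--Uhlenbeck process with generator $\Delta-(z-m)\cdot\na$ from the given measure, and let $r(t)=\sqrt{1-\e^{-2t}}$. Its law $\mu_t$ is proportional to $\exp\big(\mathcal H_{r(t)}(a,m+\e^{-t}(z-m))\big)N(m,I)$. It solves the continuity equation with velocity
\[
Y_t(a,m,z)=-\e^{-t}\na_\zeta\mathcal H_{r(t)}(a,m+\e^{-t}(z-m)).
\]
The supremum and the joint Lipschitz constant of $Y_t$ are at most $C\ep\e^{-t}r(t)^{\alpha-2}$, whose integral over $(0,\infty)$ is at most $C\ep$. So the flow of $Y$ sends $\mu_0$ to $\mu_t$ and converges uniformly as $t\to\infty$, while $\mu_t\to N(m,I)$. Write the limit as $z+R(a,m,z)$. Gronwall's inequality gives the bounds on $R$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T2}]
First let $V$ be as in Subsection 5.1. Given $X_0=x$ and $X_2=y$, the law of $X_1$ is proportional to $\e^{\psi(x,\cdot)+\psi(y,\cdot)}N(\frac{x+y}2,\frac12I)$. Given only $X_0=x$, it is proportional to $\e^{\psi(x,\cdot)+V}N(x,I)$. Morrey's inequality gives $|V(z)-V(z')|\le C\ep(|z-z'|^\alpha+|z-z'|)$. So Lemmas \ref{ker2} and \ref{flow} provide maps $Q_1,R_1$, bounded by $C\ep$ and $C\ep$-Lipschitz, that satisfy (a) and (b) of Lemma \ref{gen} for $h=1$.

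Next assume only that $[\na V]_p\le\ep$. The mollifications $V_n$ satisfy $\na V_n\in C_b^\infty$, $[\na V_n]_p\le\ep$ and $\na V_n\to\na V$ in $L^p_{\rm loc}$. Since $p>d$, H\"older's inequality gives $\E\int_0^2|\na V_n-\na V|^2(x+W_t)\d t\to0$. The Girsanov densities thus converge in probability, and in $L^1$ by Scheff\'e's lemma. By the Arzel\`a--Ascoli theorem, the maps belonging to $V_n$ converge locally uniformly along a subsequence. Their bounds, and properties (a) and (b), pass to the limit.

Finally let $V$ satisfy (H). For $h\le1$, the process $h^{-1/2}X_{ht}$ solves \eqref{sde2} with potential $V^h=V(\sqrt h\,\cdot)$, and $[\na V^h]_p\le h^{(1-d/p)/2}[\na V]_p$. Rescale as in the proof of Theorem \ref{T1}, and apply Lemma \ref{gen} with $\epsilon(h)=Ch^{(1-d/p)/2}[\na V]_p$.
\end{proof}

\section{Proof of Theorem \ref{T3}}

\subsection{A counting invariant}

Let $\mu$ be a probability measure on a path space. Call a bounded Lipschitz function $F\ge0$ \emph{$\la$-flat} if
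\[
\int F\,\d\mu>0\qquad\text{and}\qquad\int|\na F|\,\d\mu\le\la\int F\,\d\mu .
\]
Let $N_\mu(\la,\delta)$ be the supremum of the sizes of families of $\la$-flat functions whose sets $\{F>0\}$ are at mutual distance at least $\delta$. Composition with an $L$-Lipschitz map $\Phi$ shows that
\begin{equation}\label{mono}
N_{\mu\circ\Phi^{-1}}(\la,\delta)\le N_\mu(L\la,\delta/L).
\end{equation}
This is analogous to E.~Milman's comparison of spectra under Lipschitz maps \cite{Mi}. The coding in the next proof is of the kind used for the metric entropy of Sobolev balls \cite{BS}.

\begin{lem}\label{count}
Let $\B$ be the $m$-dimensional Wiener measure on $[0,1]$. There is a constant $C_m$ such that, for every $\delta>0$ and all $\la\ge\la_0(m,\delta)$,
\[
\log N_\B(\la,\delta)\le C_m\sqrt{\la/\delta}.
\]
\end{lem}

\begin{proof}
Expand a path in the Schauder basis as $\xi=\sum_{n\ge0}\sum_kc_{n,k}e_{n,k}$. Each $e_{n,k}$ is a coordinate vector multiplied by the function $t$ if $n=0$, and by a tent of height one and width $2^{1-n}$ if $n\ge1$. Level $n$ has at most $m2^n$ terms. Under $\B$ the $c_{n,k}$ are independent centred normal variables of variance $s_n^2\le2^{-n}$. Also $\|\sum_ka_ke_{n,k}\|\le\sqrt m\max_k|a_k|$. By Rademacher's theorem, a Lipschitz $F$ therefore satisfies $\sum_k|\pp_{n,k}F|\le\sqrt m\,|\na F|$ a.e., where $\pp_{n,k}$ is the derivative in $c_{n,k}$.

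If $Z$ has law $N(0,s^2)$, $f$ is Lipschitz and $G$ is $1$-Lipschitz, then
\[
\Cov(f(Z),G(Z))\le s^2\,\E|f'(Z)|,
\]
see \cite{MO}. Indeed, the covariance is $\iint f'(a)G'(a')\Cov(1_{\{Z>a\}},1_{\{Z>a'\}})\,\d a\,\d a'$. The kernel is nonnegative, and its integral in $a'$ is $s^2$ times the density of $Z$ at $a$. Let $F$ be $\la$-flat, and let $\E_F$ denote expectation under the probability proportional to $F\B$. Apply the inequality to each $c_{n,k}$ with the other coefficients fixed, and sum over $k$:
\begin{equation}\label{lev}
\E_F\sum_kG(c_{n,k})\le\sum_k\int G(c_{n,k})\,\d\B+\sqrt m\,2^{-n}\la .
\end{equation}

Put $M=\sqrt{\la/\delta}$ and choose $n_0$ with $2^{n_0}\le M<2^{n_0+1}$. Let $\delta_n=\kappa\delta2^{-|n-n_0|/4}$, with $\kappa=\kappa(m)$ so small that $4\sqrt m\sum_n\delta_n<\delta$. The \emph{code} of $\xi$ is the array of integers $j_{n,k}$ obtained by rounding $c_{n,k}/(2\delta_n)$ towards zero. Two paths with the same code are at distance less than $\delta$.

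We have $|j_{n,k}|\le G_n(c_{n,k})/\delta_n$ with $G_n(a)=(|a|-\delta_n)^+$. The quantity $4^n\int G_n(c_{n,k})\d\B$ is at most $M^{3/2}$ for $n\le n_0$, and at most $4^n\exp(-\frac12\kappa^2\delta^22^{n/2})$ for $n>n_0$. For $\la\ge\la_0(m,\delta)$ it is thus at most $\la$ for all $n$. By \eqref{lev},
\[
\E_F\sum_k|j_{n,k}|\le C2^{-n}\la/\delta_n\le CM\,2^{n_0-n+|n-n_0|/4}.
\]
Let $\beta_n=4^{n-n_0}$ for $n\le n_0$ and $\beta_n=n-n_0$ for $n>n_0$. Give a code the weight $|j|_\beta=\sum_{n,k}\beta_n|j_{n,k}|$. Then $\E_F|j|_\beta\le CM$, so $\{F>0\}$ contains a path whose code has weight at most $CM$. On the other hand,
\[
\log\sum_j\e^{-|j|_\beta}\le\sum_{n\ge0}m2^n\log\Big(1+\frac2{\e^{\beta_n}-1}\Big)\le CM .
\]
So at most $\e^{2CM}$ codes have weight at most $CM$. Sets at distance at least $\delta$ cannot share a code, and the lemma follows.
\end{proof}

\subsection{Flat functions from nearly critical paths}

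In the next two lemmas paths are real valued.

\begin{lem}\label{crit}
Let $\la\ge1$ and $\varrho=\la^{-1/3}$. Let $\gamma\in C^2([0,1])$ with $\gamma_0=0$, and write $D_r=\{\eta:\|\eta-\gamma\|\le r\}$. Let $\Q$ be a probability measure whose restriction to $D_{2\varrho}$ has density
\[
\exp\Big(\int_0^1\mathcal U(t,\eta_t)\d t+\mathcal R(\eta)\Big)
\]
with respect to $\B^0$. Suppose that $|\pp_x^2\mathcal U(t,x)|\le\la^{4/3}$ for $|x-\gamma_t|\le2\varrho$, that $\mathcal R$ oscillates by at most $\la^{2/3}$ on $D_{2\varrho}$, and that
\begin{equation}\label{res}
|\dot\gamma_1|+\int_0^1|\ddot\gamma_t+\pp_x\mathcal U(t,\gamma_t)|\,\d t\le\la .
\end{equation}
Then some $C\la$-flat function for $\Q$ vanishes outside $D_{2\varrho}$. The constant $C$ is absolute.
\end{lem}

\begin{proof}
Shift by $\gamma$ using the Cameron--Martin formula, integrate by parts, and expand $\mathcal U$ to second order. For $r\le2\varrho$ we get, with $c_\gamma>0$ independent of $r$,
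\[
\Q(D_r)=c_\gamma\,\E\Big[\exp\Big(-\dot\gamma_1W_1+\int_0^1(\ddot\gamma_t+\pp_x\mathcal U(t,\gamma_t))W_t\,\d t+O(\la^{2/3})\Big);\ \|W\|\le r\Big].
\]
By \eqref{res} the whole exponent is $O(\la^{2/3})$. Brownian motion satisfies $\|W\|\le\varrho$ with probability at least $\e^{-C/\varrho^2}$. Since $\varrho^{-2}=\la^{2/3}=\la\varrho$, we obtain $0<\Q(D_{2\varrho})\le\e^{C_1\la\varrho}\Q(D_\varrho)$. Let $\kappa=(C_1+1)\la$ and $G(\eta)=(\e^{\kappa(2\varrho-\|\eta-\gamma\|)}-1)^+$. Then $|\na G|\le\kappa(G+1_{D_{2\varrho}})$, and $\int G\,\d\Q\ge(\e^{\kappa\varrho}-1)\Q(D_\varrho)\ge\Q(D_{2\varrho})$. So $G$ is $2\kappa$-flat.
\end{proof}

Fix $f_0\in C_c^\infty((-2,3))$ with $f_0(x)=2x^3-2x^2$ on $[-1,2]$.

\begin{lem}\label{many}
Let $\ell\in(0,1]$, $R\ge2$ and $\nu\ge4R$. There are $2^{\lfloor\nu/(4R)\rfloor}$ smooth paths $\gamma:[0,1]\to[0,\ell]$ at mutual distance $\ell$, which vanish on $[0,\frac12]$ and near $1$, and satisfy
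\[
\int_0^1|\ddot\gamma_t+\ell\nu^2f_0'(\gamma_t/\ell)|\,\d t\le C\ell\nu^2\e^{-R}.
\]
\end{lem}

\begin{proof}
The function $\vartheta=\cosh^{-2}$ solves $\ddot\vartheta+f_0'(\vartheta)=0$. Multiply it by a cutoff that equals $1$ on $[1-R,R-1]$ and has support in $(-R,R)$. The result $\vartheta_R$ satisfies $\int|\ddot\vartheta_R+f_0'(\vartheta_R)|\le C\e^{-R}$. Choose $\lfloor\nu/(4R)\rfloor$ non-overlapping intervals of length $2R/\nu$ in $[\frac12,1]$, with centres $t_k$. Take all paths $\gamma_t=\ell\sum_k\iota_k\vartheta_R(\nu(t-t_k))$ with $\iota_k\in\{0,1\}$. Each interval contributes at most $C\ell\nu\e^{-R}$ to the integral. The rest contributes nothing, since $f_0'(0)=0$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T3}]
In (1) and (3) it suffices to treat $d=2$. Indeed, one can add independent Brownian coordinates, and projections are Lipschitz. We write $\P$ for the law of the example under discussion.

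For $j\ge1$ put $\ell_j=2^{-j}$, $K_j=c_0\phi(\ell_j)/\ell_j$ and $f_j(x)=K_j\ell_jf_0(x/\ell_j)$. Then $K_j\to\infty$. By concavity and monotonicity, $\phi(\ell_j)\min(1,r/\ell_j)\le\phi(r)$. So for small $c_0$, any sum of translates of the $f_j$ with disjoint supports has modulus at most $\phi$.

For large $j$, and $v$ large in terms of $j$, apply Lemma \ref{many} with $\ell=\ell_j$, $R=\log K_j$ and $\nu=\sqrt{K_jv/\ell_j}$. The resulting paths satisfy
\begin{equation}\label{resj}
\int_0^1|\ddot\gamma_t+vf_j'(\gamma_t)|\,\d t\le Cv .
\end{equation}
In (1) and (2) we shall deduce, with constants $c,C$ independent of $j$ and $v$, that
\begin{equation}\label{low}
\log N_\P(Cv,\ell_j/2)\ge\frac{c\sqrt{K_j}}{\log K_j}\sqrt{v/\ell_j}.
\end{equation}
If $\P$ were an $L$-Lipschitz image of the $m$-dimensional Wiener measure, then \eqref{mono} and Lemma \ref{count} would give
\begin{equation}\label{up}
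\log N_\P(Cv,\ell_j/2)\le C_m'L\sqrt{v/\ell_j}\qquad\text{for }v\ge v_0(j,L,m),
\end{equation}
where $v_0$ does not depend on $\P$. For large $j$ these bounds are incompatible. Below, $C_j$ denotes constants that depend on $j$ but not on $v$.

(1) Let $f(x)=\sum_{j\ge1}f_j(x-10j)$ and consider the shear flow
\[
\d X^1_t=f(X_t^2)\d t+\d W^1_t,\qquad\d X_t^2=\d W_t^2 .
\]
Tilt $\P$ by $\e^{vX_1^1}$. Under the tilted measure, the law $\Q$ of $X^2$ is proportional to $\exp(v\int_0^1f(\eta_t)\d t)\,\B^0(\d\eta)$. Let $\chi$ be smooth and nondecreasing, with $\chi(0)=0$ and $\chi=1$ on $[1,\infty)$. Add $10j\,\chi(\sqrt v\,t)$ to each path in \eqref{resj}. The initial journey to $10j$ contributes at most $C_j\sqrt v$ to \eqref{res}, and $|vf''|\le C_jv$ near these paths. So for large $v$, Lemma \ref{crit} applies with $\mathcal U=vf$, constant $\mathcal R$ and $\la=Cv$. For each path it gives a $Cv$-flat function $G$ for $\Q$. The supports of these functions are at mutual distance at least $\ell_j-4\varrho\ge\ell_j/2$.

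Now put $F=\min(\e^{vX_1^1},n)\,G(X^2)$. Then
\[
|\na F|\le\min(\e^{vX_1^1},n)\,(vG+|\na G|)(X^2).
\]
By monotone convergence, $F$ is $Cv$-flat for $\P$ once $n$ is large. This proves \eqref{low} for all large $v$, contradicting \eqref{up}.

(2) Now let $\chi$ be smooth with values in $[0,1]$, equal to $0$ on $[0,\frac14]$ and to $1$ on $[\frac12,1]$. Put
\[
b(t,x)=\chi(t)\sum_{j\ge1}f_j(x-v_jt),
\]
where $v_{j+1}\ge v_j+100$, so that the terms have disjoint supports. Fix $j$, write $v=v_j$, and let $\Q$ be the law of $\eta_t=X_t-vt$. On $\{\|\eta\|\le2\}$ only the $j$-th term of $b$ is active. There, by Girsanov's formula, $\log(\d\Q/\d\B^0)$ equals
\[
v\int_0^1\chi f_j(\eta_t)\d t-v\eta_1-\frac{v^2}2+\int_0^1\chi f_j(\eta_t)\d\eta_t-\frac12\int_0^1\chi^2f_j(\eta_t)^2\d t .
\]
It\^o's formula for $\chi(t)\int_0^{\eta_t}f_j$ shows that the last two terms are bounded by $C_j$. The term $v\eta_1$ oscillates by at most $4v\varrho$ on $D_{2\varrho}$. So if $v_j$ is large in terms of $j$, Lemma \ref{crit} applies to the paths in \eqref{resj}, with $\mathcal U=v\chi f_j$ and $\la=Cv$. Translation is an isometry of path space, so \eqref{low} holds for $v=v_j$. Choose the $v_j$ also larger than $v_0(j,L,m)$ for all integers $L,m\le j$. Then for any integers $L,m$ we contradict \eqref{up} when $j$ is large.

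(3) Choose $c_1>0$ with $4c_1\|f_0\|_\infty\le1$, and consider
\[
\d X_t^1=\sqrt{1+2c_1f_0(X_t^2)}\,\d W_t^1,\qquad\d X_t^2=\d W_t^2 .
\]
The generator $\frac12(1+2c_1f_0(x_2))\pp_1^2+\frac12\pp_2^2$ is uniformly elliptic and symmetric. After tilting by $\e^{vX_1^1}$, the law of $X^2$ is proportional to $\exp(c_1v^2\int_0^1f_0(\eta_t)\d t)\,\B^0(\d\eta)$. Use Lemma \ref{many} with $\ell=1$, $\nu=\sqrt{c_1}\,v$ and $R=\log v$. Then use Lemma \ref{crit} with $\mathcal U=c_1v^2f_0$ and $\la=Cv^{3/2}$. Passing from $G$ to $F$ as in (1), we find for large $v$ that
\[
\log N_\P(Cv^{3/2},\tfrac12)\ge cv/\log v .
\]
For a Lipschitz image of Wiener measure, \eqref{mono} and Lemma \ref{count} bound the left side by $O(v^{3/4})$. This contradiction completes the proof.
\end{proof}

\end{document}
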